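# On weight sharing in the space-time approximation by ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual network (ResNet) with $n$ steps can follow the flow of a Lipschitz ODE, uniformly in space and time, with error $\mathcal O(1/n)$. Müller's construction of such a network uses a new residual block in every step. We determine how many different blocks are needed. If $k$ blocks are available and $2\le k\le n$, the optimal error is of exact order $1/(nk)$ in every dimension. In particular, two blocks achieve the rate $1/n$, in an order that does not depend on the ODE and with no time input or additional coordinate. A single block gives no convergence. We also show that under the modulus of continuity $|\log\delta|^{-\beta}$ in time, a bounded number of blocks achieves the rate $1/n$ if and only if $\beta>1$.

## 1 Introduction

The hidden states of a ResNet form a discrete trajectory, and one can ask which flows these trajectories can follow. Müller (2019) proved that ReLU ResNets with $n$ steps approximate the space-time solution of any ODE with a bounded Lipschitz right hand side at the rate $\mathcal O(1/n)$. He noted that a block can be repeated for as long as the right hand side is nearly constant. He proposed to study how far weights can be shared and how this depends on the regularity of the ODE.

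It is natural to expect that an accurate network needs many different blocks, because the vector field keeps changing while each block stays the same. We show that two blocks are enough.

### Weight sharing and compositions of few maps

Repeating a single block leads to autonomous ODEs (Avelin and Nyström, 2019). The usual way to reach non-autonomous dynamics is to supply time as an input, as in Li et al. (2024). The closest result to ours is due to Guo (2027). For Lipschitz fields, he obtains path error $\varepsilon$ with one shared network of state and time, whose size $\varepsilon^{-d}$ is optimal up to logarithms in a bit model. He also shows that $\Theta(\varepsilon^{-1/2})$ linear segments are necessary and sufficient. In Müller's architecture a block sees only the state, so such a network amounts to a different block at each time.

More is known if only the final map matters. Zhang et al. (2023) iterate one block in a higher dimensional space, and Cai (2024) obtains universality from a fixed vocabulary of $\mathcal O(d^2)$ flow maps. In group theory, Calegari and Freedman (2006) and Le Roux and Mann (2018) write arbitrary sequences of homeomorphisms as words in finitely many generators. We use a commutator construction from this literature. None of these results requires the intermediate products to follow a prescribed flow on a prescribed time grid, and this requirement determines our rates.

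#### Contributions

1. *Optimal rate:* For right hand sides that are $\alpha$-Hölder in time and Lipschitz in space, the optimal error with $n$ steps and $2\le k\le n$ blocks is of order $n^{-1}k^{-\alpha}$ (Theorem 2).
2. *Regularity threshold:* We locate the logarithmic modulus of continuity at which a bounded number of blocks ceases to achieve the rate $1/n$. Beyond it we determine the exponent of the logarithmic loss (Theorem 3).
3. *Limits of conventional sharing:* If blocks are repeated only consecutively, or have bounded Lipschitz constants, the rate $1/n$ requires at least of order $\sqrt n$ different blocks (Proposition 4).

## 2 Definitions and notation

Fix $d\ge1$. We write $|\cdot|$ for the maximum norm on $\mathbb R^d$, $\|\cdot\|$ for the uniform norm, $e_1$ for the first unit vector and $K=[-1,1]^d$. Let $\omega$ be nondecreasing on $[0,1]$ with $\omega(0)=0$. The class $\mathcal F_\omega$ consists of the continuous $f\colon[0,1]\times\mathbb R^d\to\mathbb R^d$ with
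$$|f|\le1,\qquad |f(t,y)-f(t',y')|\le\omega(|t-t'|)+|y-y'|.$$
The *space-time solution* $x$ is given by $\partial_tx(t,y)=f(t,x(t,y))$ and $x(0,y)=y$. The flow map across a time interval $I$ is $\Phi_I$. Unless indicated otherwise, constants $c,C>0$ depend only on $d$ and $\omega$.

**Definition 1 (ResNet with shared blocks).** Let $R_1,\dots,R_k\colon\mathbb R^d\to\mathbb R^d$ be ReLU networks, called *blocks*, and let $w\in\{1,\dots,k\}^n$, called the *pattern*. With $t_i=i/n$, the associated ResNet is
$$x^n(0,y)=y,\qquad x^n(t_i,y)=x^n(t_{i-1},y)+n^{-1}R_{w_i}\big(x^n(t_{i-1},y)\big),$$
interpolated linearly in time. Its *error* is $\sup_{[0,1]\times K}|x^n-x|$. We write $E_\omega(n,k)$ for the supremum over $f\in\mathcal F_\omega$ of the infimum of the error over all blocks and patterns.

For $k=n$ this is the architecture of Müller (2019).

## 3 Presentation of the main results

**Theorem 2 (Optimal rate with shared blocks).** *Let $\omega(\delta)=\delta^\alpha$ with $0<\alpha\le1$. Then $E_\omega(n,1)\ge c$ for all $n$, and for $2\le k\le n$ the following hold.*

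1. Approximation: $\ c\,n^{-1}k^{-\alpha}\le E_\omega(n,k)\le C\,n^{-1}k^{-\alpha}$.
2. Complexity bounds: *The upper bound is attained with a pattern that does not depend on $f$. The blocks can be chosen $Cn$-Lipschitz, of depth $\lceil\log_2((d+1)!)\rceil+2$ and with at most $Cn^C$ neurons.*

Much less than Hölder continuity is needed for the rate $1/n$. For $\beta\ge0$ and $\delta>0$ put $\omega_\beta(\delta)=(\log(e/\delta))^{-\beta}$. The case $\beta=0$ imposes no rate of continuity in time.

**Theorem 3 (Threshold in the temporal regularity).** *Fix $k\ge2$ and let $n\to\infty$.*

1. *If $\beta>1$, then $E_{\omega_\beta}(n,k)=\mathcal O(1/n)$.*
2. *If $0\le\beta\le1$, then*
$$n\,E_{\omega_\beta}(n,k)=(\log n)^{1-\max\{\beta,1/d\}+o(1)}\qquad\text{and}\qquad n\,E_{\omega_\beta}(n,k)\ge c_k\sqrt{\log\log n}.$$

The lower bounds in both theorems allow blocks of any size and patterns that depend on $f$. The networks in Theorem 2 interleave their blocks, and these blocks are steep. Both features are necessary.

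**Proposition 4 (Limits of conventional sharing).** *Let $\omega(\delta)=\delta$ and $1\le k\le n$.*

1. *If the pattern consists of at most $k$ constant runs, the worst case error is at least $c/k^2$.*
2. *If the $k$ blocks are $\Lambda$-Lipschitz and the pattern is arbitrary, the worst case error is at least $c/(k(k+\Lambda))$.*

Thus the order $n$ of the Lipschitz constants in Theorem 2 is optimal for $\alpha=1$ and $k=o(n)$.

### Outline of the proof

One might try to hide a clock in the low order digits of the state. Brouwer's theorem prevents this: at every time, every point of $\frac12K$ is the state of some trajectory. Equal pieces of the pattern must therefore correspond to nearly equal flow maps. The lower bounds in the two theorems follow from this observation by counting and by an entropy inequality.

Consequently the pattern has to carry the time. Short pieces must determine it roughly and long pieces more precisely. The basic tool writes any $N$ suitable maps near the identity as words of length $\mathcal O(\log N)$ in boundedly many maps near the identity. One of these stores miniature copies of all $N$ maps, and the others address and retrieve a copy (Appendix A).

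We apply the tool on nested time windows. The map required on a window is the flow of a coarse approximation of $f$, composed with a small correction. The correction is spelled out over the subwindows, in coordinates that move with the coarse flow. The resulting letters are treated in the same way on the next level. The number of different maps decreases from level to level, and the errors form a geometric series (Appendix B). An algebraic identity finally reduces any bounded number of maps to two.

## 4 Discussion and further research

We have determined the cost in accuracy of sharing residual blocks. Our results count different blocks. The polynomial size bound in Theorem 2 is not optimised, and we claim no saving in the total number of weights. It would be interesting to know whether two blocks without a time input can have the size obtained by Guo (2027) with one. We also leave open the exact growth of $nE_{\omega_1}(n,2)$ and the sharpness of Proposition 4 for $k\ll\Lambda\ll n$.

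## A Words in few homeomorphisms

In this appendix maps are homeomorphisms of $\mathbb R^d$, products are compositions, and $[g,h]=ghg^{-1}h^{-1}$. The *partial products* of a word $g_q\cdots g_1$ are the maps $g_i\cdots g_1$. A map is *supported in* an open set if it is the identity outside that set.

### A.1 Fragmentation

**Definition 5 (Small and local maps).** A map $\psi$ is *$\varepsilon$-small* if $\|\psi-\mathrm{id}\|\le\varepsilon$ and $\operatorname{Lip}(\psi-\mathrm{id})\le1/4$. A map $h$ is *$(\varepsilon,L)$-local* if it is $L$-bi-Lipschitz and supported in a disjoint union of open sets of diameter at most $\varepsilon$, each of which it maps onto itself. The set of all products $\psi h$ of such maps is $\mathcal H(\varepsilon,L)$.

Conjugation by a dilation rescales $\varepsilon$ and preserves $L$. The next two lemmas are Lipschitz versions of standard facts.

**Lemma 6 (Gluing).** *Let $O_i$ be disjoint open sets. Let $g_i$ be $L$-bi-Lipschitz maps that preserve $O_i$ and fix $\partial O_i$ pointwise. Then the map equal to $g_i$ on $O_i$ and to the identity elsewhere is $L$-bi-Lipschitz.*

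*Proof.* Take two points that do not lie in a common $O_i$. Cut the segment between them where it first leaves the set containing either endpoint, if there is such a set. The cutting points are fixed, and the Lipschitz bound holds between the ends of each piece. Now add the bounds. The inverse is treated in the same way. ∎

**Lemma 7 (Fragmentation).** *Let $\Gamma$ be a lattice and $B$ an open cube whose $\Gamma$-translates have disjoint closures. Suppose that the sets $B_i=B+y_i+\Gamma$, $1\le i\le m$, cover $\mathbb R^d$. There is $\delta>0$ such that, for all $L\ge3$, every element of $\mathcal H(\delta,L)$ is a product $g_{2m}\cdots g_1$ of $L$-bi-Lipschitz maps with $g_i$ and $g_{m+i}$ supported in $B_i$.*

*Proof.* Write the element as $\psi h$ and take $\delta$ below a Lebesgue number of the cover. Assign each of the open sets belonging to $h$ to one $B_i$ that contains it. Let $g_i$ equal $h$ on the sets assigned to $B_i$ and the identity elsewhere. Then $h=g_m\cdots g_1$, and Lemma 6 gives the Lipschitz bounds.

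Choose a smooth $\Gamma$-periodic partition of unity $\chi_i$ with closed supports in $B_i$, and put
$$\psi_i=\mathrm{id}+(\chi_1+\dots+\chi_i)(\psi-\mathrm{id}).$$
For small $\delta$ we have $\operatorname{Lip}(\psi_i-\mathrm{id})\le1/2$, so $g_{m+i}=\psi_i\psi_{i-1}^{-1}$ is $3$-bi-Lipschitz. It moves only points within $\delta$ of the support of $\chi_i$, and these lie in $B_i$ for small $\delta$. The product of these factors is $\psi_m=\psi$. ∎

Each factor preserves every cube of $B_i$, because it permutes the cubes and fixes their boundaries.

### A.2 Addresses

Let $Q=(-1/3,1/3)^d$. We fix the following smooth diffeomorphisms, each obtained from a vector field with compact support in $Q$.

- Take a field with an orbit running from $p_-$ to $p_+\neq p_-$, which equals $y-p_-$ near $p_-$ and $p_+-y$ near $p_+$. Let $\sigma$ be its time one map. Let $V$ be a small open cube around a point of this orbit, with $\overline V\subset Q$. Then the sets $\sigma^i(V)$, $i\in\mathbb Z$, are disjoint. On $V$, every $\sigma^i$ is one of finitely many diffeomorphisms followed by a homothety.
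- Let $\kappa$ be supported in $V$ and equal to a contracting homothety about the centre of $V$ near that point. Choose a small open cube $B\subset V$ such that the maps $\kappa^i|_B$, $i\ge0$, are homotheties with disjoint images.
- For each $r\ge2$, let $\pi_1,\dots,\pi_r$ restrict on $V$ to homotheties with disjoint images inside $V$.

For $\xi\in\{1,\dots,r\}^p$ put $\pi_\xi=\pi_{\xi_1}\cdots\pi_{\xi_p}$. The cubes $\pi_\xi(V)$ are disjoint. The next lemma adapts a classical commutator construction; see Le Roux and Mann (2018, Construction 2.3), who trace it to Fisher. Using homotheties keeps the Lipschitz constant unchanged, which will allow us to iterate.

**Lemma 8 (Retrieval).** *Let $g_\xi$, $\xi\in\{1,\dots,r\}^p$, be $L$-bi-Lipschitz and supported in $B$. There is an $L$-bi-Lipschitz map $Z$ supported in $V$ such that every map $D$ that agrees with $Z$ on $V$ satisfies*
$$g_\xi=[\pi_\xi^{-1}D\pi_\xi,\kappa]\qquad\text{for all }\xi.\tag{1}$$

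*Proof.* Put
$$\tilde g_\xi=\prod_{i\ge0}\kappa^ig_\xi\kappa^{-i},\qquad Z=\prod_\xi\pi_\xi\tilde g_\xi\pi_\xi^{-1}.$$
Then $Z$ is glued from disjointly supported conjugates of the $g_\xi$ by homotheties, so it is $L$-bi-Lipschitz. We have $\pi_\xi^{-1}D\pi_\xi=\tilde g_\xi\rho$, where $\rho$ fixes $V$ pointwise and hence commutes with $\kappa$. The commutator in (1) therefore equals $\tilde g_\xi(\kappa\tilde g_\xi\kappa^{-1})^{-1}=g_\xi$. ∎

**Proposition 9 (A small dictionary).** *There are an integer $C_0=C_0(d)$ and numbers $L_r=L_r(d)\ge3$ with the following property. Let $L\ge L_r$ and $p\ge1$, and let $\phi_\xi\in\mathcal H(\varepsilon,L)$ for $\xi\in\{1,\dots,r\}^p$. Then there are at most $C_0r$ letters, each a $(C_0\varepsilon,L)$-local map, such that every $\phi_\xi$ is a word of length $C_0p$ in them. All partial products are within $C_0\varepsilon$ of the identity. The words, as strings of symbols, do not depend on the maps $\phi_\xi$.*

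*Proof.* Fix a cover as in Lemma 7 with $\Gamma=\mathbb Z^d$, and rescale so that $\varepsilon=\delta$. Split every $\phi_\xi$ into $2m$ factors. Consider one of the $2m$ positions, whose factors are supported in $B_i$. Apply Lemma 8 to these factors separately in every cube $Q+y_i+z$, $z\in\mathbb Z^d$, and glue over $z$. By (1), each of the factors is a word of length $4p+4$ in the glued maps $Z^{\pm1},\kappa^{\pm1},\pi_j^{\pm1}$.

These $2r+4$ letters preserve every cube $Q+y_i+z$ and fix all other points. They are $(1,L)$-local if $L_r$ is large enough, and any product of them moves points by at most $1$. Partial products of the full word thus move points by at most $2m$. Add the identity as a letter for padding and undo the rescaling. ∎

### A.3 Reduction to two maps

A ResNet cannot call the inverse of a block. We therefore need *positive* words, which contain no inverses. The sparse placement of maps along a translation in the next proof follows the idea of the embedding theorem of Neumann and Neumann (1959).

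**Proposition 10 (Two generators).** *For every $N$ there are $\ell$ and $C$, depending only on $d$ and $N$, with the following property. For $L\ge3$, any $N$ maps in $\mathcal H(\varepsilon,L)$ are positive words of length exactly $\ell$ in two $CL$-bi-Lipschitz maps $a,b$ that move points by at most $C\varepsilon$. The words do not depend on the given maps.*

*Proof.* Let $\Gamma=\mathbb Z^{d-1}\times20\mathbb Z$, and let $a$ be the translation by $\theta=(M^{-1},\dots,M^{-d})$. Expanding $i$ in base $M$ shows that the points $i\theta$, $0\le i<20M^d$, are $1/M$-dense modulo $\Gamma$. Fix an integer $M$ so large that the sets $B+i\theta+\Gamma$ cover $\mathbb R^d$. After rescaling, Lemma 7 writes each given map as a product of conjugates $a^iga^{-i}$, with $g$ supported in $B+\Gamma$. Index all these maps $g$ as $g_\xi$, $\xi\in\{1,2\}^p$, adding identities if necessary. Here $p$ depends only on $d$ and $N$.

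*The second generator.* Call $z_d\bmod20$ the *type* of the cube $Q+z$, $z\in\mathbb Z^d$, and identify each such cube with $Q$. In every cube of type $0$, take $Z$ from Lemma 8 and put
$$D=\prod_{i\in\mathbb Z}\sigma^iZ^{(-1)^i}\sigma^{-i}.$$
This map depends on the cube. It is $CL$-bi-Lipschitz by Lemma 6, agrees with $Z$ on $V$, and satisfies
$$\sigma D\sigma^{-1}=\sigma^{-1}D\sigma=D^{-1}.\tag{2}$$
Let $u$ act on the cubes as follows, and as the identity everywhere else.

| type | 0 | 1 | 3 | 5 | 7 | 11 | 13 | 15 | 17 |
|---|---|---|---|---|---|---|---|---|---|
| map | $D$ | $\kappa$ | $\pi_1$ | $\sigma$ | $\pi_2$ | $\kappa^{-1}$ | $\pi_1^{-1}$ | $\sigma^{-1}$ | $\pi_2^{-1}$ |

The integer translation $A=a^{M^d}$ raises the type by one. Put $b=A^{-20}u$. For $0\le j<20$, the map
$$u_j=A^{20-j}bA^j=A^{-j}uA^j$$
is a positive word in $a,b$. On a cube of type $t$ it acts by the entry of type $t+j$.

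*Inverses.* Consider the positive word
$$W=u_5(u_0u_{10})^2u_{15}\cdot u_0(u_5u_{15})u_{10}\cdot u_0u_{10}.$$
On cubes whose type is not divisible by $5$ we have $u_0u_{10}=u_5u_{15}=\mathrm{id}$, so $W=\mathrm{id}$ there. On the types $0,5,10,15$ the word equals, respectively,
$$\sigma D^2\sigma^{-1}D^2,\qquad D\sigma D\sigma^{-1},\qquad\sigma^{-1}D^2\sigma D^2,\qquad D\sigma^{-1}D\sigma.$$
All four are the identity by (2). Hence $W=\mathrm{id}$ on $\mathbb R^d$. Let $|W|$ be its length in $a,b$. Cyclic permutations of $W$ express $a^{-1}$ and $b^{-1}$ as positive words of length $|W|-1$.

*Retrieval.* Substitute $u_0,u_1,u_3,u_7$ for $D,\kappa,\pi_1,\pi_2$ in (1). On cubes of type $0$ the result is $g_\xi$. On any other cube, $u_0$ or $u_1$ is the identity, and so is the commutator. The result is therefore $g_\xi$ everywhere.

Each given map is now a word in $a^{\pm1},b^{\pm1}$ with exponent sum zero. Replacing the inverses gives a positive word whose length is divisible by $|W|$. Appending copies of $W$ makes all $N$ lengths equal. ∎

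## B Error estimate for nested windows

Fix $p\ge2$ and put $q=C_0p$. We first run Proposition 9 in moving coordinates.

**Lemma 11 (One window).** *Let $U_1,\dots,U_q$ be homeomorphisms whose partial products $T_i=U_i\cdots U_1$ are $e^\tau$-bi-Lipschitz, where $\tau\le1/10$. Let at most $r^p$ maps $\phi\in\mathcal H(\varepsilon,L)$ be given, with $L\ge L_r$. Then each of them satisfies*
$$T_q\phi=(U_qh_q)\cdots(U_1h_1)$$
*with $(2C_0\varepsilon,e^{2\tau}L)$-local maps $h_i$. At most $C_0qr$ different factors $U_ih_i$ occur altogether. The $i$-th partial product is within $2C_0\varepsilon$ of $T_i$.*

*Proof.* Write $\phi=g_q\cdots g_1$ by Proposition 9 and put $h_i=T_{i-1}g_iT_{i-1}^{-1}$, where $T_0=\mathrm{id}$. The $i$-th partial product is $T_ig_i\cdots g_1$. All assertions follow since $e^\tau\le2$. ∎

We now describe the iteration. Extend $f\in\mathcal F_\omega$ by $f(t,\cdot)=f(1,\cdot)$ for $t>1$. Let $\tau_j=q^j\tau_0$ for $0\le j\le J$, with $\tau_J\le1/10$. The *windows of level $J$* are the intervals $[i\tau_J,(i+1)\tau_J)$ that meet $[0,1)$. A window of level $j\ge1$ splits into $q$ windows of level $j-1$, its *children*. The construction has two inputs.

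- Each window $I$ of level $j$ has a *reference map* $U_I$. This is the flow across $I$ of a field that is bounded by $1$ and $1$-Lipschitz in space, and it satisfies $\|U_I-\Phi_I\|\le\tau_j\eta_j$. Here $\eta_0\ge\dots\ge\eta_{J-1}>\eta_J=0$.
- The windows of each level $j\ge1$ are partitioned into *groups*. The sequence of the reference maps of the $q$ children is the same for all windows of a group.

Let $I$ have level $j\ge1$, and let $T_i$ be the product of the reference maps of its first $i$ children. Flows across subintervals of $I$ are $e^{\tau_j}$-bi-Lipschitz. Replacing one factor at a time therefore shows that
$$T_i\text{ is within }e^{\tau_j}\tau_j\eta_{j-1}\text{ of the flow of }f\text{ across these children.}\tag{3}$$
Grönwall's inequality also gives $\operatorname{Lip}(T_q^{-1}U_I-\mathrm{id})\le e^{2\tau_j}-1<1/4$. Hence $T_q^{-1}U_I$ is $3\tau_j\eta_{j-1}$-small.

Choose integers $r_1,\dots,r_J\ge2$ and put $L=\max_jL_{r_j}$. We assign maps $F_I=U_Ih_I$ from the top level down, with $h_I$ being $(\varepsilon_j,L^{(j)})$-local on level $j$. On level $J$ take $h_I=\mathrm{id}$, $\varepsilon_J=0$ and $L^{(J)}=L$. On level $j$ we have
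$$F_I=T_q\phi_I,\qquad\phi_I=(T_q^{-1}U_I)h_I\in\mathcal H(\varepsilon_j+3\tau_j\eta_{j-1},L^{(j)}).$$
Suppose that
$$\text{each group of level }j\text{ contains at most }r_j^p\text{ different maps }F_I.\tag{4}$$
Then we apply Lemma 11 once per group and assign the factors to the children. Every $F_I$ is exactly the product of the maps of its children, and
$$\text{the children of one group carry at most }C_0qr_j\text{ different maps.}\tag{5}$$
The new parameters are $\varepsilon_{j-1}=2C_0(\varepsilon_j+3\tau_j\eta_{j-1})$ and $L^{(j-1)}=e^{2\tau_j}L^{(j)}$.

**Proposition 12 (Error estimate).** *Assume that (4) holds on all levels $j\ge1$, and let $F_1,F_2,\dots$ be the maps of level $0$ in temporal order. They lie in $\mathcal H(\tau_0+\varepsilon_0,2L)$, and*
$$\|F_i\cdots F_1-\Phi_{[0,i\tau_0]}\|\le8\varepsilon_0,\qquad\varepsilon_0=3\tau_0\sum_{j=1}^J(2C_0q)^j\eta_{j-1}.\tag{6}$$
*The products $F_i\cdots F_1$ are $e^2(4L)^{qJ}$-bi-Lipschitz.*

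*Proof.* The formula for $\varepsilon_0$ solves the recursion, and $L^{(0)}\le e^{4\tau_J}L\le2L$.

Combine the factors of $F_i\cdots F_1$ into maximal complete windows. The windows of level $J$ give an exact flow map of $f$. It is followed, for $j=J,\dots,1$, by one partial product of the children of a window of level $j$. This gives the Lipschitz bound, since every $F_I$ is $4L$-bi-Lipschitz.

By Lemma 11 and (3), the partial product for level $j$ is within $2\varepsilon_{j-1}$ of the corresponding flow of $f$, uniformly on $\mathbb R^d$. All these flows take place inside one window of level $J$, where flow maps are $2$-Lipschitz. Replacing one partial product at a time gives a total error of at most $4\sum_j\varepsilon_{j-1}$. This is at most $8\varepsilon_0$, because $\varepsilon_{j-1}\ge2\varepsilon_j$. ∎

## C Proofs of the main results

### C.1 Upper bounds

*Proof of the upper bound and the complexity bounds in Theorem 2.* Put $\nu=\lceil3/\alpha\rceil$. Fix $p\ge4$ so large that $q=C_0p$ satisfies $2C_0q^{\nu+1}\le2^p$, and take $r_j=2$ throughout.

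*Choice of the groups.* Let $q\tau_0\le\mu\le1/10$. Let $\mu_0$ be the largest number of the form $q^i\tau_0$ not exceeding $\mu$, and put $\mu_j=q^{-\nu j}\mu_0$. Call the intervals $[i\mu_j,(i+1)\mu_j)$ the *$j$-epochs*. Let $J\ge1$ be maximal with $\tau_J\le\mu_{J-1}$.

For a window $I$ of level $j<J$, let $U_I$ be the flow of $f$ frozen at the left end of the $j$-epoch containing $I$. We can take $\eta_j=2\mu_j^\alpha$. A group of level $j$ consists of the windows in one $(j-1)$-epoch.

By the maximality of $J$, a group of level $J$ has fewer than $q^{\nu+1}$ windows. A group of level $j<J$ extends over $q^\nu$ many $j$-epochs, each of which carries at most $2C_0q$ maps by (5). Hence (4) holds on all levels by downward induction. Since $\eta_j\le2\mu^\alpha q^{-3j}$, the sum in (6) is dominated by a convergent geometric series. With $C_1=4C_0q^2$ we obtain
$$\varepsilon_0\le C\tau_0\mu^\alpha,\qquad\#\{F_1,F_2,\dots\}\le2C_0q\lceil1/\mu_0\rceil\le C_1/\mu.$$

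*Choice of $\tau_0$ and $\mu$.* If $k\ge10C_1$, take $\tau_0=1/n$ and $\mu=C_1/k$. This gives at most $k$ maps and error $Cn^{-1}k^{-\alpha}$ at the grid times.

If $2\le k<10C_1$, let $\ell$ be the length in Proposition 10 for $N=10C_1$. We may assume $n\ge10q\ell$, since zero blocks suffice for bounded $n$. Take $\tau_0=\ell/n$ and $\mu=1/10$. The maps $F_i$ lie in $\mathcal H(C/n,C)$. Replace each by its word of length $\ell$ in $a,b$, and keep the first $n$ letters. Each letter moves points by at most $C/n$, so the error at the grid times is at most $C/n$.

Within a step, $\partial_tx$ varies by at most $n^{-\alpha}+n^{-1}$. Linear interpolation in time therefore adds at most $2n^{-1-\alpha}\le2n^{-1}k^{-\alpha}$. All counts above remain valid if maps are treated as symbols and accidental coincidences are ignored. The pattern then does not depend on $f$.

*Realisation by ReLU networks.* We use the following result of Müller (2019, Appendix A). A map that is piecewise linear on a scaled standard triangulation of $\mathbb R^d$ and has $m$ nonzero nodal values is a ReLU network of depth $\lceil\log_2((d+1)!)\rceil+2$ with $\mathcal O(m)$ neurons.

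Each of our step maps $F$ is $C$-Lipschitz and satisfies $\|F-\mathrm{id}\|\le C/n$. Let $\chi$ be a fixed Lipschitz cutoff that equals $1$ on a cube containing the unit neighbourhood of all orbits from $K$. Let $R$ be the piecewise linear interpolant of $n\chi(F-\mathrm{id})$ with mesh width $\delta$. Its partial derivatives are difference quotients of the interpolated function, so $R$ is $Cn$-Lipschitz. On the cube, $\mathrm{id}+R/n$ is within $C\delta$ of $F$.

As $J\le\log_2n$, Proposition 12 shows that all products of the first $i$ steps are $\Theta$-bi-Lipschitz with $\Theta\le Cn^C$. A perturbation of one step is thus amplified by at most $\Theta^2$. For $\delta=cn^{-3}\Theta^{-2}$, induction shows that the perturbed orbits stay in the cube and within $n^{-2}$ of the unperturbed ones. Each block has $\mathcal O(\delta^{-d})$ neurons. ∎

*Proof of the upper bounds in Theorem 3.* It suffices to treat $k=2$. Put $\gamma=\max\{\beta,1/d\}$. Composing $f(t,\cdot)$ with the coordinatewise projection onto $[-2,2]^d$ preserves the class and the trajectories from $K$, and we do so.

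Let $\bar f_I$ be the time average of $f$ over $I$. For every $m\ge1$, the averages on one level contain a $Cm^{-\gamma}$-net of at most $2^m$ elements. Indeed, dividing $[0,2]$ into $2^m$ parts gives accuracy $\omega_\beta(2^{1-m})\le Cm^{-\beta}$. Accuracy $Cm^{-1/d}$ is available because the $1$-Lipschitz fields on $[-2,2]^d$ bounded by $1$ have $\eta$-entropy $\mathcal O(\eta^{-d})$ (Kolmogorov and Tikhomirov, 1959).

Fix an integer $s\ge2$ and put
$$p=3s,\qquad q=C_0p,\qquad r_j=2^{qs^{j-1}}.$$
Let $\ell$ be the length in Proposition 10 for $N=2^{3q}$, and let $\tau_0=\ell/n$. Let $J\ge1$ be minimal with $s^J\ge\log_2n$. For large $n$ we have $\tau_J\le\min\{1/10,s^{-\gamma J}\}$.

On level $j<J$ use the net with $m=s^j$, and let $U_I$ be the flow of an element nearest to $\bar f_I$. The flows of $f$ and $\bar f_I$ across $I$ are both within $\tau_j^2/2$ of $\mathrm{id}+\tau_j\bar f_I$. We can therefore take $\eta_j=Cs^{-\gamma j}$. Group the windows according to the reference maps of their children. There are at most $2^{qs^{j-1}}$ groups on level $j$.

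We claim that level $j$ carries at most $2^{3qs^j}$ maps. For $j\ge1$ this number equals $r_j^p$, so the claim implies (4). Level $J$ has at most $n$ windows, and the claim holds there. If it holds on level $j$, then (5) bounds the number of maps on level $j-1$ by
$$2^{qs^{j-1}}\cdot C_0q\cdot2^{qs^{j-1}}\le2^{3qs^{j-1}},$$
since $C_0q\le q^2\le2^q$.

Level $0$ thus carries at most $N$ maps, and Proposition 10 reduces them to two. These can be approximated arbitrarily well on compact sets by maps $\mathrm{id}+R/n$ with ReLU blocks $R$. Interpolation in time costs $\mathcal O(1/n)$, so (6) gives
$$nE_{\omega_\beta}(n,2)\le C_s\sum_{j=0}^J\big(6C_0^2s^{1-\gamma}\big)^j.$$
If $\beta>1$, the sum is bounded for large $s$. If $\beta\le1$, it is at most $C_s(\log n)^{1-\gamma+\log(6C_0^2)/\log s}$, and $s$ is arbitrary. ∎

### C.2 Lower bounds

Throughout, $\varepsilon$ is the error of a given ResNet. We may assume $\varepsilon\le1/4$.

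**Lemma 13 (Equal pieces of the pattern).** *Let $|f|\le1/4$. If the pattern reads the same on two grid intervals $I$ and $I'$, then $|\Phi_I(z)-\Phi_{I'}(z)|\le8\varepsilon$ for all $z\in\frac12K$.*

*Proof.* Let $G$ be the composition of the steps in $I=[t,t']$. We have $|x^n(t,y)-y|\le1/2$ on $K$, so $y\mapsto z+y-x^n(t,y)$ maps $K$ into itself. By Brouwer's theorem there is $y\in K$ with $x^n(t,y)=z$. Hence
$$|G(z)-\Phi_I(z)|\le|x^n(t',y)-x(t',y)|+|\Phi_I(x(t,y))-\Phi_I(z)|\le(1+e)\varepsilon.$$
The same bound holds for $I'$ with the same $G$. ∎

We apply the lemma to the following right hand sides. Suppose that $\omega(\delta)/\delta$ is nonincreasing, as it is for $\delta^\alpha$ and for $\omega_\beta$ with $\beta\le1$. Let $I_\xi\subset[0,1]$ be finitely many disjoint closed intervals. Let $v_\xi\colon\mathbb R^d\to\mathbb R$ be $1$-Lipschitz functions with
$$\|v_\xi\|\le\lambda\le\tfrac14,\qquad\|v_\xi-v_{\xi'}\|\le\tfrac13\,\omega\big(\operatorname{dist}(I_\xi,I_{\xi'})\big).\tag{7}$$
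Put $f(t,\cdot)=v_\xi e_1$ on $I_\xi$, interpolate linearly across the gaps, and extend constantly at both ends. Then $f\in\mathcal F_\omega$. To see this, split a time increment into at most two parts of gaps and one increment between intervals $I_\xi$. Each contributes at most a third of the permitted change.

The time $\tau$ flow of $v_\xi e_1$ is within $\lambda\tau^2/2$ of $\mathrm{id}+\tau v_\xi e_1$. If $I_\xi$ and $I_{\xi'}$ contain equal pieces of the pattern of duration $\tau$, Lemma 13 therefore gives
$$\tau\sup_{\frac12K}|v_\xi-v_{\xi'}|\le8\varepsilon+\lambda\tau^2.\tag{8}$$
We will use twice the family
$$v_\xi(y)=\sum_{i=1}^m\xi_i\,(\lambda-|y-z_i|)_+,\qquad\xi\in\{0,1\}^m,\tag{9}$$
where $z_1,\dots,z_m\in\frac12K$ are $2\lambda$-separated. Such points exist if $2\lambda\le m^{-1/d}$. Different members of the family have distance $\lambda$, attained in $\frac12K$.

*Proof of the lower bound $cn^{-1}k^{-\alpha}$ in Theorem 2.* Let $k\le n/4$. Choose $k+1$ single steps separated by gaps of length at least $1/(8k)$. Assign to them different functions from (9), with $m=\lceil\log_2(k+1)\rceil$ and $\lambda=ck^{-\alpha}$. For small $c$, both (7) and $2\lambda\le m^{-1/d}$ hold. Two of the steps use the same block, and (8) with $\tau=1/n$ gives $\varepsilon\ge\lambda/(16n)$.

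For $k>n/4$ take $f=t^\alpha e_1$. On $[0,1/n]$, the function $t^{1+\alpha}/(1+\alpha)$ has distance $cn^{-1-\alpha}$ from the affine functions, which proves the claim. ∎

The bound $E_\omega(n,1)\ge c$ is contained in the next proof.

*Proof of Proposition 4.* For the first part take $f=te_1/4$, which belongs to all the Hölder classes. If $k\le n/2$, some run contains two adjacent intervals of equal duration $\tau\ge1/(3k)$. Their flows differ by $\tau^2/4$, so Lemma 13 gives $\varepsilon\ge c/k^2$. If $k>n/2$, interpolation in the first step already gives $\varepsilon\ge c/n^2\ge c/(4k^2)$.

For the second part, the lower bound $c/(nk)$ covers the case $n<16(k+\Lambda)$. Otherwise choose a multiple $\tau$ of $1/n$ with
$$\frac1{32(k+\Lambda)}\le\tau\le\frac1{16(k+\Lambda)}.$$
Let $N\in[2k,4k)$ be a power of two, $H$ an $N\times N$ Hadamard matrix, $\lambda=1/(4N)$ and $z_i=(i/N)e_1$. Choose $1$-Lipschitz functions $v_j$, bounded by $\lambda$, that equal $\lambda H_{ij}$ within distance $\lambda$ of $z_i$. Fix a smooth $\varphi$ with compact support in $(0,1)$ such that $|\varphi|,|\varphi'|,|\varphi''|\le1$ and $\varphi(u)=c_0(u-\frac12)$ on $[\frac14,\frac34]$, where $c_0>0$. On $[(j-1)/N,j/N]$ put
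$$f(t,y)=\varphi'(Nt-j+1)\,v_j(y)\,e_1.$$
Then $f\in\mathcal F_\omega$, and on this interval $x(t,z_i)=z_i+N^{-1}\lambda H_{ij}\varphi(Nt-j+1)e_1$.

Let $I_j$ be a grid interval of length $\tau$ containing $(j-\frac12)/N$, and put $\rho=c_0\lambda\tau$. During $I_j$, the trajectory from $z_i$ stays within $\rho$ of $z_i$ and moves by $\rho H_{ij}e_1$. Let $\tau_{jl}$ be the time for which block $l$ is used in $I_j$. The ResNet moves by $\sum_l\tau_{jl}R_l(z_i)$, up to an error of $\Lambda\tau(\rho+\varepsilon)$. Taking first coordinates, $\rho H$ is entrywise within $2\varepsilon+(\rho+\varepsilon)/16$ of a matrix of rank at most $k\le N/2$.

All singular values of $H$ equal $\sqrt N$. The Frobenius distance of $\rho H$ from such a matrix is therefore at least $\rho N/\sqrt2$, and some entry differs by at least $\rho/\sqrt2$. Hence $\varepsilon\ge\rho/4\ge c/(k(k+\Lambda))$. ∎

For Theorem 3 we have to add up the information that the pattern carries on different scales. The next lemma is a version of the priority encoding inequality of Albanese et al. (1996).

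**Lemma 14 (Information on several scales).** *Let $\ell_1\le\dots\le\ell_m$ be powers of two. Let $w_\xi$, $\xi\in\{0,1\}^m$, be words of length $\ell_m$ in $k$ letters. Suppose that $w_\xi$ and $w_{\xi'}$ share no contiguous piece of length $\ell_i$ whenever $\xi$ and $\xi'$ first differ at position $i$. Then $\sum_i1/\ell_i\le\log_2k$.*

*Proof.* Let $\xi$ be uniformly distributed. Cut $w_\xi$ into consecutive pieces of length $\ell$. Let $S_i(\ell)$ be the sum of their Shannon entropies conditional on $\xi_1,\dots,\xi_i$, divided by $\ell_m$. By subadditivity, $S_i(\ell_i)\ge S_i(\ell_{i+1})$. Given $\xi_1,\dots,\xi_{i-1}$, each piece of length $\ell_i$ determines $\xi_i$. The chain rule gives $S_{i-1}(\ell_i)=1/\ell_i+S_i(\ell_i)$. Summing over $i$ yields $\sum_i1/\ell_i\le S_0(\ell_1)\le\log_2k$. ∎

*Proof of the lower bounds in Theorem 3.* Let $\beta\le1$, let $n$ be large, and put $M=\lfloor\frac14\log_3n\rfloor$. Suppose we have $m\le M$, numbers $\lambda_1\ge\dots\ge\lambda_m\ge M^{-2}$, and $1$-Lipschitz functions $v_\xi$, $\xi\in\{0,1\}^m$, bounded by $1/4$, such that
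$$\lambda_i\le\sup_{\frac12K}|v_\xi-v_{\xi'}|,\qquad\|v_\xi-v_{\xi'}\|\le\tfrac19i^{-\beta}\tag{10}$$
whenever $\xi$ and $\xi'$ first differ at position $i$.

Let $I_\xi$ be the intervals of generation $m$ of the middle thirds Cantor set. A first difference at position $i$ gives $\operatorname{dist}(I_\xi,I_{\xi'})\ge3^{-i}$. Since $\omega_\beta(3^{-i})\ge i^{-\beta}/3$, condition (7) holds. We claim that for the resulting $f$,
$$\Delta:=n\varepsilon+1\ge\frac{1}{40\log_2k}\sum_{i=1}^m\lambda_i.\tag{11}$$

This is clear if $\Delta>M$. Otherwise let $\ell_i$ be the least power of two with $\ell_i\ge20\Delta/\lambda_i$. Then $\ell_i\le40M^3$. For large $n$ we thus have $\ell_i/n\le\lambda_i$, and every $I_\xi$, having length at least $n^{-1/4}$, contains $\ell_m$ consecutive steps. Let $w_\xi$ be the pattern on these steps. If the hypothesis of Lemma 14 failed at position $i$, then (8) with $\tau=\ell_i/n$ and $\lambda=1/4$ would give $\frac34\ell_i\lambda_i\le8n\varepsilon$. This contradicts the choice of $\ell_i$. Lemma 14 and $\ell_i\le40\Delta/\lambda_i$ now give (11).

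*The power of the logarithm.* Use (9) with $m=M$ and $\lambda=\frac19M^{-\gamma}$, where $\gamma=\max\{\beta,1/d\}$. Then (10) holds with all $\lambda_i=\lambda$. By (11), $n\varepsilon+1\ge c_k(\log n)^{1-\gamma}$.

*Divergence in all cases.* Put $J=\lfloor\log_2M\rfloor$ and $\theta=1/\lceil2\sqrt J\rceil$. We build functions of the first coordinate that vanish outside $[-\frac12,\frac12]$, starting from zero. At the start of round $j=0,\dots,J-1$, the function is affine on each of the $2^j$ dyadic subintervals, with slope in $\theta\mathbb Z\cap[-1,1]$. Call a subinterval *active* if the slope is not $\pm1$. On each active subinterval, from left to right, add $\pm\theta$ times the distance to its complement. The sign is chosen by the next bit of $\xi$.

For any choice of signs, the slope at a uniformly random point is a simple random walk with step $\theta$, stopped at $\pm1$. The number of active intervals in round $j$ therefore does not depend on $\xi$. By Chebyshev's inequality it is at least $(1-J\theta^2)2^j\ge\frac342^j$. The construction uses $m<2^J\le M$ bits, and the resulting functions are $1$-Lipschitz and bounded by $\theta$.

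Suppose that $\xi$ and $\xi'$ first differ at a position $i$ in round $j$, so that $i<2^{j+1}$. At the midpoint of the corresponding interval the functions differ by $\lambda_i:=\theta2^{-j}$, because all later additions vanish there. Everywhere they differ by at most $2\theta2^{-j}\le4\theta/i$. For large $n$, all the assumptions leading to (11) are therefore satisfied. Since $\sum_i\lambda_i\ge\frac34\theta J\ge c\sqrt J$, we obtain $n\varepsilon\ge c_k\sqrt{\log\log n}$ for large $n$. Together with the previous estimate and the upper bound, this proves the theorem. ∎
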